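# Optimal Nonlinear Shrinkage of Fixed Effects without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear shrinkage of fixed effects has risk guarantees that use only the means and variances of the estimation errors, whereas nonlinear shrinkage is usually justified by normality. I show that for vector-valued effects the restriction to linear rules is unnecessary and can be costly. For every distribution of the observed data, I characterize the smallest asymptotic mean squared error that any estimator can guarantee from these two moments, and I construct a single estimator that attains it. The estimator projects a linear shrinkage estimator onto a convex confidence set. When each unit has $T\ge 2$ effects, the improvement is generically strict even for homoskedastic normal data. For normal data with spherical errors, the guarantee improves on the best linear rule by a factor of up to $T$, and this constant is exact. In nonlinear factor models, it is bounded independently of $T$.

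## 1 Introduction

Studies of teachers, hospitals and firms often estimate several effects for each of many units, one per year or one per outcome. Each estimate rests on few observations, so the estimates are usually shrunk. Nonparametric empirical Bayes (EB) methods adapt to the entire distribution of the effects, but they model the estimation errors as normal (Jiang and Zhang, 2009; Soloff, Guntuboyina and Sen, 2025; Chen, 2026).

Linear shrinkage needs no such model. Extending Xie, Kou and Brown (2012), Kwon (2026) considers independent estimates $y_j\in\mathbf R^T$ with bounded fourth moments and

$$\mathbb E y_j=\theta_j,\qquad \operatorname{var}(y_j)=\Sigma_j,\qquad j=1,\dots,J,\tag{1}$$

where $\Sigma_j$ is known. He studies estimators of the form

$$\mu_j+\Lambda(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j).\tag{2}$$

His *URE estimators* choose $(\mu,\Lambda)$ by minimizing an unbiased risk estimate, and they attain the smallest asymptotic mean squared error (MSE) in this class.

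The class (2) is itself derived from a normal model. This paper asks what can be achieved under (1) when every estimator is allowed. The obstacle is that the risk of a nonlinear rule is generally not identified. The distribution $P$ of the data can be split into signal and noise in many ways, and these splits disagree about that risk.

I obtain three main results. First, the posterior means of the splits consistent with $P$ form a convex set. Its element of smallest norm determines a bound $R^*(P)$, and no estimator can guarantee a smaller MSE, even with knowledge of $P$.

Second, one estimator attains $R^*(P)$ for every $P$. It projects a URE estimator onto a convex confidence set for the effects. With probability approaching one, its realized loss is at most that of the URE estimator. The error distributions may differ across units, and the effects may depend arbitrarily on the variances.

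Third, I determine how much is gained. Suppose the errors happen to be $N(0,\Sigma)$, although the researcher does not assume this. Let $G$ be the distribution of the effects and $R^{\rm lin}(G)$ the MSE of the best linear rule. For every $T\ge2$, the inequality $R^*(G)<R^{\rm lin}(G)$ holds on an open and dense set of $G$, and

$$\sup_G\frac{R^{\rm lin}(G)}{R^*(G)}=\frac{\operatorname{tr}\Sigma}{s_T(\Sigma)},\tag{3}$$

where $s_T(\Sigma)$ is the smallest eigenvalue. I also compute the bound for well-separated groups, and show that it does not grow with $T$ in nonlinear factor models.

To see why two moments can justify nonlinear shrinkage, suppose the data fall into distant clusters. Without normality, one cannot rule out that a rare, large error has moved an observation from one cluster to another. However, such errors point along the lines joining the clusters, and $\Sigma$ limits the error variance in every direction. If these lines are far from orthogonal, most of the error variance must arise within clusters, where it can be removed.

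Other work relaxes normality in different ways. Chen, Deb and Ignatiadis (2026) justify normal-theory EB as the sample size per unit grows. Koenker and Gu (2026) consider contaminated normal errors, and Ignatiadis, Saha, Sun and Muralidharan (2023) use replicates. Liang (2025) uses only moments of independent, symmetric noise, but aims to recover the distribution of the signal. Weinstein, Ma, Brown and Zhang (2018) let linear shrinkage depend flexibly on the variance. It is also classical that linear rules are minimax over priors with given mean and variance. That worst case varies the distribution of the data, which I hold fixed.

Several tools are borrowed. The saddle point in Section 2 is a form of $\Gamma$-minimaxity (Berger, 1985). Treating the conditional law of a latent variable as the unknown in moment conditions follows Ekeland, Galichon and Henry (2010) and Schennach (2014), and the moment statistic is that of Bierens (1982). The objective is a weak transport cost in the sense of Gozlan, Roberto, Samson and Tetali (2017). Hiew, Lim, Pass and Souza (2025) use martingale couplings to denoise a distribution.

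**Notation.** $\|\cdot\|$ is the Euclidean norm and $s_k(A)$ is the $k$th largest singular value of $A$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. For stacked vectors, $\langle t,u\rangle_J=J^{-1}\sum_j t_j'u_j$, with norm $\|\cdot\|_J$. The inner product of $L^2(P)$ is $\langle\cdot,\cdot\rangle_P$. Convergence in the Wasserstein distance $\mathcal W_p$ is equivalent to weak convergence together with convergence of $p$th absolute moments.

## 2 Projected URE estimators

### 2.1 Fixed effects and the moment model

In the panel model $Y_{ijt}=X_{ijt}'\beta+\theta_{jt}+\varepsilon_{ijt}$, let $y_j$ be the least squares estimator of $\theta_j=(\theta_{j1},\dots,\theta_{jT})'$. As in Kwon (2026), I abstract from the estimation of $\beta$ and $\Sigma_j$, work with (1), and let $J\to\infty$ with $T$ fixed.

Let $x_j$ collect the entries of $\Sigma_j$ and any nonrandom covariates, and write $\Sigma_j=\Sigma(x_j)$. The $x_j$ lie in a compact subset $\mathcal X$ of a Euclidean space, on which $\Sigma(x)$ is positive definite. A *design* specifies, for each $J$, the nonrandom $(\theta_j,x_j)$ and the laws of the $y_j$. All of these may change with $J$. The loss is $\ell(\theta,t)=\|t-\theta\|_J^2$ and the risk is $R(\theta,t)=\mathbb E\ell(\theta,t)$.

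**Assumption 2.1.**

(i) The $y_j$ are independent and satisfy (1).

(ii) $\sup_J J^{-1}\sum_j\mathbb E\|y_j\|^4<\infty$.

(iii) The average over $j\le J$ of the laws of $(y_j,x_j)$ converges weakly to a law $P$.

Parts (i) and (ii) follow from Kwon's Assumption 3.1, which bounds the fourth moments uniformly rather than on average. Given (ii), part (iii) always holds along subsequences.

### 2.2 The risk bound

Let $P$ be a law of $(y,x)$ with finite second moments. A *structure* for $P$ is a law $Q$ of $(a,y,x)$, where $a\in\mathbf R^T$ represents the effect, such that

$$(y,x)\sim P,\qquad \mathbb E_Q[y\mid a,x]=a,\qquad \operatorname{var}_Q(y\mid a,x)=\Sigma(x).\tag{4}$$

Let $\mathcal Q(P)$ be the set of structures. Each has a posterior mean $\delta_Q(y,x)=\mathbb E_Q[a\mid y,x]$. All share the second moment $\mathbb E_Q\|a\|^2=V:=\mathbb E_P[\|y\|^2-\operatorname{tr}\Sigma(x)]$. Hence a rule $\delta\in L^2(P)$ has risk

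$$r(Q,\delta):=\mathbb E_Q\|\delta(y,x)-a\|^2=V-2\langle\delta_Q,\delta\rangle_P+\|\delta\|_P^2.\tag{5}$$

Call $\delta$ *linear* if $\delta(y,x)=c(x)+B(x)y$ with $c$ and $B$ bounded. For such a rule, (4) gives

$$\langle\delta_Q,\delta\rangle_P=\mathbb E_P\big[y'\delta(y,x)-\operatorname{tr}(B(x)\Sigma(x))\big].\tag{6}$$

The risk of a linear rule therefore does not depend on $Q$, which is why it can be estimated. Define the risk bound

$$R^*(P):=V-\inf_{Q\in\mathcal Q(P)}\|\delta_Q\|_P^2.\tag{7}$$

**Lemma 2.1.** *Suppose $\mathcal Q(P)\neq\emptyset$, as is the case under Assumption 2.1.*

*(i) The infimum in (7) is attained at some $Q^*$, and $\delta^*:=\delta_{Q^*}$ is unique.*

*(ii) For all $Q\in\mathcal Q(P)$ and $\delta\in L^2(P)$,*
$$r(Q,\delta^*)\le R^*(P),\qquad r(Q^*,\delta)=R^*(P)+\|\delta-\delta^*\|_P^2.$$

*(iii) $R^*$ is upper semicontinuous in $\mathcal W_2$.*

*Proof.* See Appendix A.2.

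By (6) and part (ii), $\delta^*$ improves on any linear rule $\delta$ by at least $\|\delta-\delta^*\|_P^2$, whichever structure generated the data.

### 2.3 Confidence set and projected URE estimators

Define

$$\psi(a,y,x)=\begin{pmatrix}y-a\\ \operatorname{vec}\{(y-a)(y-a)'-\Sigma(x)\}\end{pmatrix},\qquad D(Q)^2=\int\big\|\mathbb E_Q[e^{i\omega'(a,x)}\psi]\big\|^2\,d\Phi(\omega),$$

where $\Phi$ is the standard normal law. The statistic $D$ measures the violation of the moment conditions in (4).

Let $\pi=(\pi_1,\dots,\pi_J)$ consist of probability vectors on the grid $J^{-1/2}\{-J,\dots,J\}^T$. Let $Q_\pi$ put mass $\pi_j(a)/J$ on $(a,y_j,x_j)$, and write $t_j(\pi)=\sum_a a\,\pi_j(a)$. Fix a tolerance $\eta_J\to0$ with $J\eta_J^2\to\infty$. Call $\pi$ *feasible* if

$$D(Q_\pi)\le\eta_J\qquad\text{and}\qquad \mathbb E_{Q_\pi}\|a\|^2\le\|y\|_J^2.\tag{8}$$

The confidence set is $\mathcal C_J=\{t(\pi):\pi\text{ is feasible}\}$. It is compact and convex, since $D(Q_\pi)$ is the norm of a linear function of $\pi$. Given a pilot estimator $\tilde\theta$, define

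$$\hat\theta=\operatorname*{arg\,min}_{t\in\mathcal C_J}\|t-\tilde\theta\|_J,\tag{9}$$

with $\hat\theta=y$ if $\mathcal C_J$ is empty. This is a finite convex program.

Call the pilot *linear* if $\tilde\theta_j=\hat c(x_j)+\hat B(x_j)y_j$, where the supremum norms and Lipschitz constants of $\hat c$ and $\hat B$ are $O_p(1)$. Kwon's URE estimators are linear pilots. Indeed, $s_1((\Lambda+\Sigma)^{-1})\le 1/s_T(\Sigma)$, so the shrinkage matrix $I-\Sigma(\Lambda+\Sigma)^{-1}$ is bounded and Lipschitz on $\mathcal X$, uniformly in $\Lambda$. His location parameters are $O_p(1)$, given his rank condition in the case with covariates. With such a pilot, I call (9) a *projected URE estimator*.

## 3 Optimality of the projected URE estimators

The first result shows that projection is safe for any pilot.

**Theorem 3.1 (Dominance).** *Under Assumption 2.1(i)–(ii), $\Pr(\theta\notin\mathcal C_J)=O(1/(J\eta_J^2))$. Whenever $\theta\in\mathcal C_J$,*

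$$\ell(\theta,\hat\theta)\le\ell(\theta,\tilde\theta)-\|\hat\theta-\tilde\theta\|_J^2.\tag{10}$$

*Moreover, $R(\theta,\hat\theta)\le R(\theta,\tilde\theta)+O(1/(\sqrt J\eta_J))$.*

*Proof.* See Appendix A.3.

The last term in (10) is observed, so the researcher obtains a lower confidence bound on the improvement. The next result shows that no estimator can guarantee more.

**Theorem 3.2 (Optimality among all estimators).**

*(i) Under Assumption 2.1, with any linear pilot,*
$$\limsup_{J\to\infty}R(\theta,\hat\theta)\le R^*(P).$$

*(ii) Let $P$ have finite fourth moments and $\mathcal Q(P)\ne\emptyset$. For any sequence of estimators $\check\theta$ based on $(y_j,x_j)_{j\le J}$, possibly depending on $P$, there is a design satisfying Assumption 2.1 with limit $P$ for which*
$$\liminf_{J\to\infty}R(\theta,\check\theta)\ge R^*(P).$$

*Proof.* See Appendix A.4.

The two bounds match at every $P$ that can arise under Assumption 2.1. With randomly drawn units, the estimator is also asymptotically admissible and essentially unique.

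**Corollary 3.1.** *Let $P$ be as in Theorem 3.2(ii), let $(\theta_j,y_j,x_j)$ be i.i.d. from some $Q\in\mathcal Q(P)$, and let the pilot be linear. Put $\theta^*_j=\delta^*(y_j,x_j)$. Then $\mathbb E\|\hat\theta-\theta^*\|_J^2\to0$. If another estimator satisfies*
$$\limsup_{J\to\infty}\mathbb E_Q[\ell(\theta,\check\theta)-\ell(\theta,\hat\theta)]\le0\quad\text{for every }Q\in\mathcal Q(P),$$
*then $\mathbb E\|\check\theta-\hat\theta\|_J^2\to0$.*

*Proof.* See Appendix A.4.

**Remark 3.1 (Scope).** Optimality is relative to the information in Assumption 2.1. Microdata, or the knowledge that all units share one error distribution, can permit further gains. Theorem 3.2 gives no rate of convergence. The size of the program (9) is polynomial in $J$ but exponential in $T$, although (10) remains valid if $\mathcal C_J$ is replaced by any simpler closed convex set containing it.

## 4 Gains from nonlinear shrinkage

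To isolate the gain from nonlinearity, let $\Sigma_j=\Sigma$ and omit covariates. Take $P=G*N(0,\Sigma)$, where $G$ has finite fourth moments and variance $\Lambda$, and write $R^*(G)$ for $R^*(P)$. Normality describes the data here, and the estimator does not use it. The best linear rule has risk

$$R^{\rm lin}(G)=\operatorname{tr}\{\Lambda(\Lambda+\Sigma)^{-1}\Sigma\}.$$

No linear pilot has smaller limiting risk (Appendix A.4), and Kwon's URE estimators attain this value under his assumptions.

**Theorem 4.1 (Cost of linearity).** *Let $T\ge2$.*

*(i) The set of $G$ with $R^*(G)<R^{\rm lin}(G)$ is open and dense in $\mathcal W_4$.*

*(ii) Equation (3) holds, with the supremum over all $G$ that are not point masses. The supremum over finitely supported $G$ is the same.*

*Proof.* See Appendices B.3 and B.4.

Thus linear shrinkage is asymptotically inadmissible under (1) whenever $T\ge2$. The gain need not be large. It is zero for normal $G$, and the proof shows that it is at most a factor of two when $\Lambda\le\Sigma$.

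The next two results describe populations in which the gain is large. The first concerns units that follow a few common trajectories, as in Bonhomme and Manresa (2015).

**Theorem 4.2 (Grouped effects).** *Let $v_1,\dots,v_K\in\mathbf R^T$ be distinct, and let $G_M$ put mass $p_k>0$ on $Mv_k$. Define*
$$\mathcal K_k=\Big\{S=\sum_{l\ne k}\alpha_l(v_l-v_k)(v_l-v_k)':\ \alpha_l\ge0,\ S\le\Sigma\Big\}.$$
*Then*
$$\lim_{M\to\infty}R^*(G_M)=\sum_{k=1}^Kp_k\max_{S\in\mathcal K_k}\operatorname{tr}(2S-S\Sigma^{-1}S).$$

*Proof.* See Appendix B.2.

The matrix $S$ is the part of the error variance that moves between groups could account for.

**Example 4.1 (Equidistant groups).** Let $\Sigma=I$ and take $K\le T+1$ equidistant points. Then $R^{\rm lin}(G_M)\to K-1$. By symmetry and concavity, equal weights $\alpha_l$ are optimal. The nonzero eigenvalues of $S$ are then $t$, once, and $t/K$, with multiplicity $K-2$. The optimum is $t=1$, so

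$$R^*(G_M)\to\frac{(K-1)(3K-2)}{K^2}<3.$$

With six years and seven types of teachers, the limiting MSE falls from $6$ to at most $2.33$.

**Theorem 4.3 (Nonlinear factor models).** *Let $\Sigma=I$. Suppose that, in some orthonormal coordinates, $G$ is supported on the graph of a $\gamma$-Lipschitz function $f:\mathbf R^d\to\mathbf R^{T-d}$. Then*
$$R^*(G)\le d\,(1+2\sqrt2\,\gamma+5\gamma^2).$$

*Proof.* See Appendix B.5.

The estimator meets this bound without knowing $d$, $f$ or the coordinates. In contrast, $R^{\rm lin}(G)$ can be arbitrarily close to $T$ for $d=1$ and any $\gamma>0$, as the nearly collinear groups in Appendix B.3 show.

The upper limit in (3) is a property of normal data. For other data the ratio can be infinite.

**Example 4.2 (Exact recovery).** Let $T=2$ and $\Sigma=I$. The effects are $(0,\pm2)$ with equal probability. The error is independent of the effect. It equals $(1,0)$ with probability $1/2$ and $(-1,\pm\sqrt2)$ with probability $1/4$ each. The best linear rule has risk $4/5$.

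Consider any structure, with subscripts now denoting coordinates. Since $1=\mathbb E[y_1^2\mid a]=a_1^2+1$, we have $a_1=0$, and $y_1=\pm1$ are equally likely given $a$. Zero covariance then gives $\mathbb E[y_2\mid a,y_1]=a_2$. The two conditional variances of $y_2$ must therefore sum to $2$.

By symmetry, take $a_2=2-b$ with $b\in[0,2]$. The variance given $y_1=1$ is $4b-b^2$. The variance given $y_1=-1$ is at least $\max(2-b^2,0)$, because $(y_2-2)^2\ge2$ there. The sum exceeds $2$ unless $b=0$ and $y_2>0$ almost surely given $a$. Hence $a=(0,2\operatorname{sign}y_2)$ in every structure, and $R^*(P)=0$. By Theorem 3.2, the risk of $\hat\theta$ tends to zero.

## Appendix A: Proofs of the optimality results

Throughout, $C$ denotes constants that do not depend on $J$ or $n$.

### A.1 A limit lemma

**Lemma A.1.** *Let $Q_n$ be laws of $(a,y,x)$ whose $(y,x)$ marginals converge to $P$ in $\mathcal W_2$. Suppose $\sup_n\mathbb E_{Q_n}\|a\|^2<\infty$ and $D(Q_n)\to0$. Then there is $Q\in\mathcal Q(P)$ such that, along a subsequence,*
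$$\mathbb E_{Q_n}[a'g(y,x)]\to\langle\delta_Q,g\rangle_P$$
*for every continuous $g$ with at most linear growth in $y$.*

*Proof.* The sequence is tight. Let $Q$ be a weak limit along a subsequence. By Fatou's lemma, $\mathbb E_Q\|a\|^2<\infty$. Under $(Q_n)$, $\|y\|^2$ is uniformly integrable, and by Cauchy–Schwarz so is $\|a\|(1+\|y\|)$. This gives the stated convergence.

It remains to verify (4). Write $w=(a,x)$, fix $w_0$, and let

$$\varphi(w)=e^{-\|w-w_0\|^2/2}=\int e^{i\omega'(w-w_0)}d\Phi(\omega).$$

Then $\|\mathbb E_{Q_n}\varphi\psi\|\le D(Q_n)\to0$. The function $\varphi\psi$ is continuous and bounded by $C(1+\|y\|^2)$, so $\mathbb E_Q\varphi\psi=0$. Since $w_0$ is arbitrary, the finite vector measure $A\mapsto\mathbb E_Q[\psi\,1\{w\in A\}]$ has zero convolution with a normal density. Taking Fourier transforms shows that it vanishes. Thus $\mathbb E_Q[\psi\mid a,x]=0$. ∎

I also use the identity

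$$\|\delta_Q\|_P^2=\sup_g\mathbb E_Q\big[2a'g(y,x)-\|g(y,x)\|^2\big],\tag{11}$$

where $g$ ranges over bounded continuous functions. It holds because these are dense in $L^2(P)$.

### A.2 Proof of Lemma 2.1

Under Assumption 2.1, the average law of $(\theta_j,y_j,x_j)$ has $D=0$. Its $(y,x)$ marginal converges in $\mathcal W_2$ because fourth moments are bounded. Lemma A.1 then shows that $\mathcal Q(P)\ne\emptyset$.

Let $P_n\to P$ in $\mathcal W_2$, and choose $Q_n\in\mathcal Q(P_n)$ within $1/n$ of the infimum in (7). By Lemma A.1 and (11), every subsequence has a further subsequence along which $\liminf\|\delta_{Q_n}\|_{P_n}^2\ge\|\delta_Q\|_P^2$ for some $Q\in\mathcal Q(P)$. Since $V$ is continuous in $P$, this proves (iii). Taking $P_n=P$ shows that the infimum is attained.

The set $\mathcal Q(P)$ is convex, and $Q\mapsto\delta_Q$ is affine on it because the marginal is fixed. Thus $\{\delta_Q:Q\in\mathcal Q(P)\}$ is convex. Its element of smallest norm is unique and satisfies $\langle\delta_Q,\delta^*\rangle_P\ge\|\delta^*\|_P^2$. Part (ii) now follows from (5). ∎

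### A.3 Proof of Theorem 3.1

We have $\max_j\|\theta_j\|^4\le\sum_j\mathbb E\|y_j\|^4\le CJ$. For large $J$, each $\theta_j$ therefore lies in a cell of the grid. Let $\pi_j^0$ be a nonrandom law on the vertices of that cell with mean $\theta_j$. Then $t(\pi^0)=\theta$, and it suffices to show that $\pi^0$ is feasible.

For each $\omega$, the vectors

$$\xi_j(\omega)=\sum_a\pi_j^0(a)e^{i\omega'(a,x_j)}\psi(a,y_j,x_j)$$

are independent. The two blocks of $\mathbb E\psi(a,y_j,x_j)$ are $\theta_j-a$ and $\operatorname{vec}\{(\theta_j-a)(\theta_j-a)'\}$. Hence $\|\mathbb E\xi_j(\omega)\|\le CJ^{-1/2}$. Also $\mathbb E\|\xi_j(\omega)\|^2\le C(1+\mathbb E\|y_j\|^4)$. It follows that $\mathbb E D(Q_{\pi^0})^2\le C/J$, so the first condition in (8) fails with probability at most $C/(J\eta_J^2)$.

Next, $\mathbb E_{Q_{\pi^0}}\|a\|^2\le\|\theta\|_J^2+T/J$. The variable $\|y\|_J^2$ has variance $O(1/J)$ and mean at least $\|\theta\|_J^2+\min_x\operatorname{tr}\Sigma(x)$. So the second condition fails with probability $O(1/J)$.

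If $\theta\in\mathcal C_J$, convexity gives $\langle\tilde\theta-\hat\theta,\theta-\hat\theta\rangle_J\le0$, which is equivalent to (10). In all cases, (8) and Jensen's inequality give $\|\hat\theta\|_J\le\|y\|_J$, so

$$\ell(\theta,\hat\theta)\le2\|\theta\|_J^2+2\|y\|_J^2.\tag{12}$$

The right side is bounded in $L^2$. Applying Cauchy–Schwarz on the event $\theta\notin\mathcal C_J$ gives the risk inequality. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.1

**Part (i).** Let $\hat P_J$ be the empirical law of $(y_j,x_j)$. Apply Chebyshev's inequality to $\|y\|^2$ and to a countable convergence-determining family of bounded continuous functions. This shows that $\mathcal W_2(\hat P_J,P)\to0$ in probability. Also $\|\theta\|_J^2\to V$. Hence, for some $\zeta_J\to0$, the event

$$E_J=\big\{\theta\in\mathcal C_J,\ \ \mathcal W_2(\hat P_J,P)\le\zeta_J,\ \ |\|\theta\|_J^2-V|\le\zeta_J\big\}$$

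has probability tending to one. Let $F_{J,b}$ be the event that the supremum norms and Lipschitz constants of $\hat c$ and $\hat B$ are at most $b$.

Fix $b$, and take any sequence of outcomes in $E_J\cap F_{J,b}$ along which $J\to\infty$. For each outcome, write $\hat\theta=t(\hat\pi)$ and $\theta=t(\pi^0)$ with $\hat\pi$ and $\pi^0$ feasible. Pass to a subsequence along which Lemma A.1 holds for $Q_{\hat\pi}$ and $Q_{\pi^0}$, with limits $Q$ and $Q^0$. By the Arzelà–Ascoli theorem, we may also assume that $(\hat c,\hat B)$ converges uniformly to the coefficients of a continuous linear rule $\delta_0$.

Rewrite (10) as

$$\ell(\theta,\hat\theta)\le\|\theta\|_J^2-\|\hat\theta\|_J^2+2\langle\tilde\theta,\hat\theta-\theta\rangle_J.$$

The inner product converges to $\langle\delta_Q-\delta_{Q^0},\delta_0\rangle_P$, which is zero by (6). For every bounded continuous $g$,

$$\|\hat\theta\|_J^2\ge\mathbb E_{Q_{\hat\pi}}[2a'g-\|g\|^2],$$

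so (11) gives $\liminf\|\hat\theta\|_J^2\ge\|\delta_Q\|_P^2$. Along the subsequence, therefore, $\limsup\ell(\theta,\hat\theta)\le V-\|\delta_Q\|_P^2\le R^*(P)$.

The outcomes were arbitrary. So for every $\epsilon>0$ and all large $J$, we have $\ell(\theta,\hat\theta)\le R^*(P)+\epsilon$ throughout $E_J\cap F_{J,b}$. By (12), the complement contributes at most $C\Pr((E_J\cap F_{J,b})^c)^{1/2}$ to the risk. Let $J\to\infty$, then $b\to\infty$ and $\epsilon\to0$.

Along the same subsequences, $\ell(\theta,\tilde\theta)\to r(Q^0,\delta_0)$. The same argument thus shows that the limiting risk of a linear pilot is at least the infimum of the risks of linear rules.

**Part (ii).** Draw $(\theta_j,y_j,x_j)$ i.i.d. from $Q^*$. The mean of $\theta_j$ given all the data is $\theta_j^*=\delta^*(y_j,x_j)$, so every estimator $t$ satisfies

$$\mathbb E_{Q^*}\ell(\theta,t)=R^*(P)+\mathbb E\|t-\theta^*\|_J^2.\tag{13}$$

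Conditional on $\mathbf w=(\theta_j,x_j)_{j\le J}$, Assumption 2.1(i) holds almost surely. Put $m_4=\mathbb E_P\|y\|^4+1$, and fix a metric for weak convergence. Let $A_J$ be the event that $J^{-1}\sum_j\mathbb E[\|y_j\|^4\mid\mathbf w]\le m_4$ and that the average conditional law of $(y_j,x_j)$ is within $\zeta_J$ of $P$. By the law of large numbers, $\Pr(A_J)\to1$ for some $\zeta_J\to0$.

On $A_J$ we have $\|\theta\|_J\le m_4^{1/4}$. Let $\bar\theta$ be the projection of $\check\theta$ onto the ball of this radius. Projection does not increase the loss on $A_J$, and $\ell(\theta,\bar\theta)$ is bounded in $L^2$. By (13),

$$\mathbb E[\ell(\theta,\check\theta)1_{A_J}]\ge\mathbb E[\ell(\theta,\bar\theta)1_{A_J}]\ge R^*(P)-o(1).$$

For each large $J$, some $\mathbf w\in A_J$ therefore has conditional risk at least $R^*(P)-o(1)$. These values of $\mathbf w$ and the corresponding conditional laws form the required design.

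**The corollary.** Under i.i.d. sampling from $Q^*$, almost every sequence $(\theta_j,x_j)$ defines a design satisfying Assumption 2.1. Hence $\Pr(E_J)\to1$. The right side of (12) is still bounded in $L^2$, so the proof of part (i) gives $\limsup\mathbb E_{Q^*}\ell(\theta,\hat\theta)\le R^*(P)$. By hypothesis, the same holds for $\check\theta$. Then (13) shows that $\mathbb E\|\hat\theta-\theta^*\|_J^2$ and $\mathbb E\|\check\theta-\theta^*\|_J^2$ tend to zero. Both depend on the structure only through $P$. ∎

## Appendix B: Proofs for Section 4

In B.1–B.3, I multiply the data and the effects by $\Sigma^{-1/2}$. The error variance becomes $I$, and the loss becomes $\|v\|_W^2=v'Wv$ with $W=\Sigma$. I keep the symbols $G$, $\Lambda$, $v_k$ and $\mathcal K_k$ for the transformed objects, and write $\vartheta$ for a draw from $G$. The objective in Theorem 4.2 becomes $\operatorname{tr}\{W(2S-S^2)\}$.

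### B.1 Exchanging signal and noise

The lower bounds on $R^*$ come from relabeling part of the signal as noise, and a part of the noise with the same variance as signal.

**Lemma B.1.** *Let $U$ be jointly distributed with $\vartheta$. Put $m=\mathbb E[\vartheta\mid U]$ and $S=\operatorname{var}(\vartheta\mid U)$, and suppose $S\le I$ almost surely. Let $\rho=\vartheta-\mathbb E[m\mid\vartheta]$ and $\bar S=\mathbb E[S\mid\vartheta]$. For every $q\in[0,1]$,*

$$R^*(G)\ge2q\,\mathbb E\operatorname{tr}(WS)-q^2\,\mathbb E\big[\|\rho\|_W^2+\operatorname{tr}(W\bar S^2)\big].$$

*Proof.* Let $\xi_1,\xi_2$ be independent $N(0,I)$ vectors, independent of $(\vartheta,U)$. Define

$$z=S^{1/2}\xi_1+(I-S)^{1/2}\xi_2,\qquad y=\vartheta+z,\qquad a^\dagger=m+S^{1/2}\xi_1.$$

Then $z\sim N(0,I)$ is independent of $(\vartheta,U)$, so $(\vartheta,y)$ is a structure for $P$. Given $(U,\xi_1)$, the vector $y-a^\dagger=\vartheta-m+(I-S)^{1/2}\xi_2$ has mean zero and variance $I$. Thus $(a^\dagger,y)$ is also a structure for $P$.

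Using an independent coin, let $a=a^\dagger$ with probability $q$ and $a=\vartheta$ otherwise. Then $(a,y)$ is a structure. Since $\mathbb E[a^\dagger\mid\vartheta,U,z]=m+Sz$,

$$\mathbb E[y-a\mid\vartheta,z]=(I-q\bar S)z+q\rho.$$

As $y$ is a function of $(\vartheta,z)$, the Bayes risk given $y$ is at least the Bayes risk given $(\vartheta,z)$. The latter equals $\operatorname{tr}W-\mathbb E\|(I-q\bar S)z+q\rho\|_W^2$. Expanding gives the result. ∎

### B.2 Proof of Theorem 4.2

For matrices, let $\langle A,B\rangle_W=\operatorname{tr}(A'WB)$. The objective equals $\operatorname{tr}W-\|I-S\|_W^2$. A finitely generated cone is closed, so $\mathcal K_k$ is compact and convex. The maximizer $S_k$ is the projection of $I$ onto $\mathcal K_k$. With $N_k=I-S_k$, it follows that

$$\langle I-S,N_k\rangle_W\ge\|N_k\|_W^2\qquad\text{for all }S\in\mathcal K_k.\tag{14}$$

**Lower bound.** Fix $\tau\in(0,1)$ and write $\tau S_l=\sum_{k\ne l}\alpha_{lk}(v_k-v_l)(v_k-v_l)'$ with $\alpha_{lk}\ge0$. For $k\ne l$, set

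$$\Pr(U=l,\ \vartheta=Mv_k)=p_l\alpha_{lk}/M^2.$$

Assign the remaining mass of $\{\vartheta=Mv_k\}$ to $U=k$, which is possible for large $M$. Given $U=l$, we have $m=Mv_l+O(1/M)$ and $S\to\tau S_l$. In particular $S\le I$ for large $M$. Given $\vartheta=Mv_k$, we have $\rho=O(1/M)$ and $\bar S\to\tau S_k$. Apply Lemma B.1 with $q=1$, let $M\to\infty$, and then let $\tau\to1$.

**Upper bound.** For each $M$, let $(a,y)$ follow $Q^*$ and put $\varepsilon=y-a$. Enlarge the probability space so that $y=Mv_k+z$, with independent $k\sim p$ and $z\sim N(0,I)$.

Let $Mv_{\hat k}$ be the center nearest to $y$, and consider the rule $\delta(y)=y-N_{\hat k}(y-Mv_{\hat k})$. It differs from $y-N_kz$ by at most $2\|z\|1\{\hat k\ne k\}$, which tends to zero in $L^2$. By Lemma 2.1(ii),

$$R^*(G_M)\le\mathbb E\|\varepsilon-N_kz\|_W^2+o(1)=\operatorname{tr}W+\sum_l\big(p_l\|N_l\|_W^2-2\langle C_l,N_l\rangle_W\big)+o(1),\tag{15}$$

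where $C_l=\mathbb E[\varepsilon z'1\{k=l\}]$.

To evaluate $C_l$, let $Mv_h$ be the center nearest to $a$, and put $\Delta=M(v_k-v_h)$. Then

$$\|\Delta\|\le2\|a-Mv_k\|\le2(\|\varepsilon\|+\|z\|).$$

So $\Delta$ is bounded in $L^2$. This implies $\Pr(h\ne k)=O(M^{-2})$, and hence $\Delta\to0$ in $L^{4/3}$. By Hölder's inequality, $\operatorname{cov}(\Delta,z\mid a)\to0$ in $L^1$. Moreover, $\|\mathbb E[\Delta\mid a]\|\le2(\sqrt T+\mathbb E[\|z\|\mid a])$ is bounded in $L^4$ and tends to zero in $L^{4/3}$. It therefore tends to zero in $L^2$.

Now $y=Mv_h+\Delta+z$, where $h$ is a function of $a$, and $\operatorname{var}(y\mid a)=I$. Up to terms that vanish in $L^1$,

$$I=\mathbb E[\Delta\Delta'\mid a]+\operatorname{var}(z\mid a),\qquad\mathbb E[\varepsilon z'\mid a]=\operatorname{var}(z\mid a).\tag{16}$$

Define $\tilde S_l=\mathbb E[\Delta\Delta'1\{h=l\}]/p_l$. It is a nonnegative combination of the matrices $(v_k-v_l)(v_k-v_l)'$. By (16), it is bounded and its limit points are at most $I$, so they lie in $\mathcal K_l$.

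Since $\|\varepsilon\|\|z\|$ is bounded in $L^{4/3}$, replacing $\{k=l\}$ by $\{h=l\}$ changes $C_l$ by $o(1)$. Thus (16) gives $C_l=p_l(I-\tilde S_l)+o(1)$. Substituting in (15) and using (14),

$$\limsup_{M\to\infty}R^*(G_M)\le\operatorname{tr}W-\sum_lp_l\|N_l\|_W^2.\qquad∎$$

### B.3 Proof of Theorem 4.1(ii)

Both risks are proportional to the scale of $W$, so normalize $s_T(W)=1$ and write $W=I+H$ with $H\ge0$. By translation, take $\mathbb E\vartheta=0$. Put $L=\operatorname{tr}\Lambda$ and $B=\Lambda(I+\Lambda)^{-1}$, so that $R^{\rm lin}=\operatorname{tr}(WB)$. I first show that $\operatorname{tr}(W)R^*\ge R^{\rm lin}$.

**The case $\Lambda\le I$.** Take $U$ constant and $q=1/2$ in Lemma B.1. Then $S=\bar S=\Lambda$ and $\rho=\vartheta$. Since $\Lambda^2\le\Lambda$, we obtain $R^*\ge\operatorname{tr}(W\Lambda)/2\ge R^{\rm lin}/2$. This suffices because $\operatorname{tr}W\ge T\ge2$.

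**The remaining case.** Here $L>1$. For $u\in\mathbf R^T$, let $e(u)\in(0,1/L]$ be the smallest positive root of

$$eL+e(1-e)\|u\|^2=1.$$

Define $\bar e\le 1/L$ by $(1-\bar e)^{-1}=\int(1-e)^{-1}dG$. Since $(1-e)/e\le L-1+\|u\|^2$, Jensen's inequality gives

$$\frac{\bar e}{1-\bar e}=\int\frac{e}{1-e}\,dG\ge\frac1{2L-1}.$$

Hence $\bar e\ge1/(2L)$.

Draw $U$ from the law with density $(1-\bar e)/(1-e(u))$ with respect to $G$. With probability $1-e(U)$ set $\vartheta=U$. Otherwise, draw $\vartheta$ afresh from $G$. The first branch has total probability $1-\bar e$, and $\vartheta\sim G$ conditional on either branch. We have

$$m=(1-e(U))U,\qquad S=e(U)\Lambda+e(U)(1-e(U))UU'.$$

By the choice of $e$, $\operatorname{tr}S=1$, and so $S\le I$.

The mean $\mathbb E[m\mid\vartheta]$ equals $(1-\bar e)(1-e(\vartheta))\vartheta$ plus a constant. Since $\mathbb E\rho=0$,

$$\rho=\kappa\vartheta-\mathbb E[\kappa\vartheta],\qquad\kappa:=1-(1-\bar e)(1-e(\vartheta))\in\Big[\frac1{2L},\frac2L\Big].$$

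Consequently $\mathbb ES=\mathbb E[(\vartheta-m)\vartheta']=\mathbb E[\rho\vartheta']=\mathbb E[\kappa\vartheta\vartheta']$. Writing $A=\mathbb E\operatorname{tr}(WS)$, we obtain

$$A\ge1+\frac{\operatorname{tr}(H\Lambda)}{2L},\qquad\mathbb E\|\rho\|_W^2\le\mathbb E[\kappa^2\|\vartheta\|_W^2]\le\frac{2A}L,\qquad\mathbb E\operatorname{tr}(W\bar S^2)\le A.$$

Lemma B.1 with $q=L/(L+2)$ gives $R^*\ge AL/(L+2)$. Using $T\ge2$,

$$\operatorname{tr}(W)R^*\ge\frac{(T+\operatorname{tr}H)\{L+\operatorname{tr}(H\Lambda)/2\}}{L+2}\ge\frac{TL}{L+2}+\operatorname{tr}\Big(H\,\frac{LI+\Lambda}{L+2}\Big).$$

By concavity of $\lambda\mapsto\lambda/(1+\lambda)$, we have $\operatorname{tr}B\le TL/(L+T)\le TL/(L+2)$. Each eigenvalue $\lambda$ of $\Lambda$ satisfies

$$(L+\lambda)(1+\lambda)-\lambda(L+2)=L-\lambda+\lambda^2\ge0,$$

so $(LI+\Lambda)/(L+2)\ge B$. Therefore $\operatorname{tr}(W)R^*\ge\operatorname{tr}B+\operatorname{tr}(HB)=R^{\rm lin}$.

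**Sharpness.** Let $u$ be a unit vector with $Wu=u$. In Theorem 4.2, take $T+1$ affinely independent points with equal masses. Then $R^{\rm lin}(G_M)\to\operatorname{tr}W$ as $M\to\infty$.

Now let these points approach distinct points on the line spanned by $u$, while remaining affinely independent. Their normalized differences tend to $\pm u$. Each $S\in\mathcal K_k$ is a combination of outer products of these unit vectors, with nonnegative weights summing to at most $T$. Every limit of such matrices therefore has the form $\alpha uu'$, at which the objective is $2\alpha-\alpha^2\le1$. So, for any $\epsilon>0$, the points can be chosen such that $\lim_MR^*(G_M)\le1+\epsilon$. ∎

### B.4 Proof of Theorem 4.1(i)

The set is open because $R^{\rm lin}$ is continuous and $R^*$ is upper semicontinuous.

For density, let $G_0$ be finitely supported, with variance $\Lambda_0$ not proportional to $\Sigma$. Such laws are dense when $T\ge2$. The matrix $B_0=\Lambda_0(\Lambda_0+\Sigma)^{-1}$ is not a multiple of $I$, so there are vectors $u,v$ with $u'v=0$ and $u'B_0v=1$. Let $G_M$ mix $G_0$ with a point mass at $Mv$ of weight $M^{-5}$. Then $G_M\to G_0$ in $\mathcal W_4$.

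Suppose $R^*(G_M)=R^{\rm lin}(G_M)$. By (6) and Lemma 2.1(ii), the best linear rule $\delta_M$ equals $\delta^*$. Two applications of Jensen's inequality under $Q^*$ give

$$\mathbb E e^{u'\delta_M(y)}\le\mathbb Ee^{u'a}\le\mathbb Ee^{u'y}.$$

The right side is bounded in $M$ because $u'v=0$. The slope of $\delta_M$ tends to $B_0$ and its intercept is bounded. The point mass alone therefore contributes at least $M^{-5}e^{M(1+o(1))}$ to the left side. This is a contradiction for large $M$. ∎

### B.5 Proof of Theorem 4.3

I use the Sudakov–Fernique inequality in the form given by Vitale (2000). If centered Gaussian families indexed by a countable set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup_t(X_t+m_t)\le\mathbb E\sup_t(Y_t+m_t)$ for any constants $m_t$.

Let subscripts $1$ and $2$ denote the first $d$ and the last $T-d$ coordinates. Let $(a,y)$ follow $Q^*$ and put $\varepsilon=y-a$. Enlarge the space so that $y=(\alpha,f(\alpha))+z$, with $z\sim N(0,I)$ independent of $\alpha$. Consider the rule $\delta(y)=(y_1,F)$, where $F=f(y_1)$. Its first block has risk $d$.

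Put $\nu=f(\alpha)-F$ and $\bar F=\mathbb E[F\mid a]$. Then $y_2=F+\nu+z_2$, and $z_2$ is independent of $(\nu,y_1)$. The Lipschitz property gives

$$\mathbb E\|\nu\|^2\le\gamma^2d,\qquad\mathbb E\|F-\bar F\|^2\le\mathbb E\|f(y_1)-f(a_1)\|^2\le\gamma^2d.$$

Write $F-a_2=\varepsilon_2-(y_2-F)$, and use $\mathbb E\|\varepsilon_2\|^2=\mathbb E\varepsilon_2'y_2=\mathbb E\|z_2\|^2=T-d$. The terms involving $T$ cancel, leaving

$$\begin{aligned}\mathbb E\|F-a_2\|^2&=\mathbb E\|\nu\|^2+2\mathbb E\varepsilon_2'F\\&=\mathbb E\|\nu\|^2+2\mathbb E(F+\nu+z_2)'(F-\bar F)\\&\le5\gamma^2d+2\mathbb Ez_2'(F-\bar F).\end{aligned}\tag{17}$$

Draw $\tilde y_1$ from the law of $y_1$ given $a$, conditionally independently of everything else. Then $\mathbb E\|\tilde y_1-y_1\|^2=2d$. For any $c>0$,

$$\mathbb Ez_2'(F-\bar F)=\mathbb Ez_2'\{f(y_1)-f(\tilde y_1)\}\le2cd+\mathbb E\sup_{h\in\mathbf R^d}\big[z_2'\{f(y_1)-f(y_1+h)\}-c\|h\|^2\big].$$

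By continuity, the supremum may be restricted to rational $h$. Conditional on $y_1$, the increments of this Gaussian process are dominated by those of $\gamma\xi'h$, where $\xi\sim N(0,I_d)$. The last expectation is therefore at most

$$\mathbb E\sup_h(\gamma\xi'h-c\|h\|^2)=\frac{\gamma^2d}{4c}.$$

Taking the infimum over $c$ gives $\mathbb Ez_2'(F-\bar F)\le\sqrt2\,\gamma d$. Substituting in (17) and using $R^*(G)\le r(Q^*,\delta)$ completes the proof. ∎

## References

Berger, J. O. (1985). *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Chen, J. (2026). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Chen, J., N. Deb and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

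Ekeland, I., A. Galichon and M. Henry (2010). Optimal transportation and the falsifiability of incompletely specified economic models. *Economic Theory* 42.

Gozlan, N., C. Roberto, P.-M. Samson and P. Tetali (2017). Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273.

Hiew, J. Z.-G., T. Lim, B. Pass and M. C. de Souza (2025). Data denoising with self consistency, variance maximization, and the Kantorovich dominance. arXiv:2502.02925.

Ignatiadis, N., S. Saha, D. L. Sun and O. Muralidharan (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.

Koenker, R. and J. Gu (2026). A note on robustifying empirical Bayes. arXiv:2603.00704.

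Kwon, S. (2026). Optimal shrinkage estimation of fixed effects in linear panel data models. *Econometrica* 94, 663–677. arXiv:2308.12485.

Liang, T. (2025). Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. *Econometrica* 82.

Soloff, J. A., A. Guntuboyina and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *Journal of the Royal Statistical Society, Series B* 87.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society* 128.

Weinstein, A., Z. Ma, L. D. Brown and C.-H. Zhang (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *Journal of the American Statistical Association* 113.

Xie, X., S. C. Kou and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. *Journal of the American Statistical Association* 107.
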